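# A SHORT PROOF OF TRUTH LEARNING OVER ASYNCHRONOUS NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In asynchronous social learning, agents pool their beliefs with weights that are redrawn at random in every round. Cemri, Bordignon, Kayaalp, Shumovskaia, and Sayed found that the log-belief ratios then grow almost surely at a rate given by the Perron-weighted average of the agents' KL divergences. We give a short proof of this theorem under its original assumptions. Jensen's inequality replaces the product of random matrices by powers of one deterministic matrix. Adding a common random number to the data of all agents makes the required exponential moments finite. The proof needs no martingale, variance estimate, truncation, or limit theorem for random matrix products. The companion theorem on adaptive social learning follows as a corollary.

***Index Terms***— Social learning, asynchronous networks, random stochastic matrices, law of large numbers.

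## 1. INTRODUCTION

In social learning, a group of agents identifies an unknown state by alternating Bayesian updates with averaging over a graph [1–4]. Cemri et al. [5] account for agents that are occasionally silent by letting the combination matrices be i.i.d., with connectivity required only of their mean. Their main theorem [5, Theorem 1] gives the almost sure rate at which wrong hypotheses are rejected. Two features make it nontrivial. The matrix products need not approach consensus, since they may, for instance, be permutations. Also, the log-likelihood ratios are only known to be integrable.

The one earlier proof that we know at this generality is sketched in [5] and rests on the work of İnan et al. [6]. It first shows that time averages of the matrix products converge, using a covariance estimate, the Borel–Cantelli lemma along the squares, and interpolation. It then treats square-integrable data by time reversal, martingale convergence, and Kronecker's lemma. Finally, it reaches integrable data through Kolmogorov's truncation lemma. A different route, through large deviations, is taken in [7, 8] under stronger conditions, which include symmetric matrices and finite moment generating functions.

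In this work, we replace those stages by two observations: **i)** if the inputs are bounded below and have positive Perron-weighted mean, then convexity forces the state of every agent to diverge, and **ii)** a number added to the inputs of all agents passes through the network unchanged, so the inputs can always be made bounded below. The only limit theorems needed, beyond basic integration theory, are the Perron–Frobenius theorem for the mean matrix and the strong law for i.i.d. scalars. Both are already used in the synchronous case.

Several ingredients have precedents. The matrix $B_s$ below is the usual tilted matrix from large deviations for Markov chains [9, Sec. 3.1]. It appears in [6, Sec. V] for the special case in which each agent copies a single neighbor. Convexity bounds on exponential moments over random networks are used in [7]. Deducing a strong law from a statement about positive drift is a familiar device, used for example by Curien [10]. Observation ii) imitates the textbook derivation of dominated convergence from Fatou's lemma. Our contribution is to combine these ideas into a proof of the full theorem.

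**Notation:** Random quantities are set in bold. We write $\mathbb{1}$ for the all-ones vector, $\langle x,y\rangle=x^\top y$, and $\|x\|=\max_k|x_k|$. The induced matrix norm is the largest absolute row sum. Inequalities between vectors hold entrywise.

## 2. PROBLEM SETUP

We use the model of [5]. There are $K$ agents and a finite set $\Theta$ of hypotheses, which contains the true state $\theta^\star$. At time $i\ge1$, agent $k$ observes $\boldsymbol{\xi}_{k,i}\sim L_k(\cdot|\theta^\star)$. The vectors $(\boldsymbol{\xi}_{1,i},\dots,\boldsymbol{\xi}_{K,i})$ are i.i.d. in $i$, with arbitrary dependence between agents. Starting from given beliefs $\mu_{k,0}$, the agents compute the probability vectors

$$\boldsymbol{\psi}_{k,i}(\theta)\propto L_k(\boldsymbol{\xi}_{k,i}|\theta)\,\boldsymbol{\mu}_{k,i-1}(\theta),\tag{1}$$

$$\boldsymbol{\mu}_{k,i}(\theta)\propto\prod_{\ell=1}^K\boldsymbol{\psi}_{\ell,i}(\theta)^{\boldsymbol{a}_{\ell k,i}}.\tag{2}$$

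As in [5], the sequence of combination matrices $\boldsymbol{A}_i=[\boldsymbol{a}_{\ell k,i}]$ is independent of the observations. The adaptive strategy [4], with step size $0<\delta<1$, uses in place of (1) the update

$$\boldsymbol{\psi}_{k,i}(\theta)\propto L_k(\boldsymbol{\xi}_{k,i}|\theta)^{\delta}\,\boldsymbol{\mu}_{k,i-1}(\theta)^{1-\delta}.\tag{3}$$

## 3. CONVERGENCE OF BELIEFS

The four assumptions in this section are those of [5]. The first concerns the network.

**Assumption 1 (Random combination matrices).** *The matrices $\boldsymbol{A}_i$ are i.i.d. and nonnegative, with $\boldsymbol{A}_i^\top\mathbb{1}=\mathbb{1}$. Their mean $\bar A\triangleq\mathbb{E}[\boldsymbol{A}_i]$ is primitive.* ■

By the Perron–Frobenius theorem [11, Ch. 8], there is a probability vector $\pi$ with positive entries such that

$$\lim_{t\to\infty}(\bar A^\top)^t\,b=\langle\pi,b\rangle\mathbb{1}\qquad\text{for every } b\in\mathbb{R}^K.\tag{4}$$

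**Lemma 1 (Divergence under positive drift).** *Let Assumption 1 hold. Let $\boldsymbol{y}_i\in\mathbb{R}^K$ be i.i.d. integrable vectors, independent of $\{\boldsymbol{A}_i\}$, whose entries are at least $-C$ for some constant $C\ge0$. Suppose that their mean $b$ satisfies $\langle\pi,b\rangle>0$. Then, for any deterministic $z_0$, the recursion*

$$\boldsymbol{z}_i=\boldsymbol{A}_i^\top(\boldsymbol{z}_{i-1}+\boldsymbol{y}_i)\tag{5}$$

*satisfies $\boldsymbol{z}_{k,i}\xrightarrow{\text{a.s.}}+\infty$ for every $k$.*

*Proof.* Let $0<s\le1$. By Jensen's inequality,

$$e^{-s\boldsymbol{z}_{k,i}}\le\sum_{\ell=1}^K\boldsymbol{a}_{\ell k,i}\;e^{-s\boldsymbol{y}_{\ell,i}}\;e^{-s\boldsymbol{z}_{\ell,i-1}}.$$

The three factors in each term are independent. Hence the vector $u_i$ with entries $\mathbb{E}[e^{-s\boldsymbol{z}_{k,i}}]$ satisfies

$$u_i\le B_su_{i-1}\le\dots\le B_s^i u_0,\qquad B_s\triangleq\bar A^\top\operatorname{diag}\big(\mathbb{E}[e^{-s\boldsymbol{y}_{\ell,1}}]\big)_{\ell=1}^K.\tag{6}$$

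Since $|e^{-sy}-1|/s\le e^C|y|$ for $y\ge-C$, dominated convergence gives $B_s=\bar A^\top-s\bar A^\top\operatorname{diag}(b)+o(s)$ as $s\downarrow0$. Multiplying out and using $\bar A^\top\mathbb{1}=\mathbb{1}$, we get, for each fixed $m$,

$$B_s^m\mathbb{1}=\mathbb{1}-s\sum_{t=1}^m(\bar A^\top)^t\,b+o(s).\tag{7}$$

By (4), we can fix $m$ so that the sum in (7) has positive entries. We then fix $s$ so small that all row sums of the nonnegative matrix $B_s^m$ are below one. Thus $\|B_s^m\|<1$, and $u_i$ decays geometrically by (6). It follows that $\mathbb{E}\sum_i e^{-s\boldsymbol{z}_{k,i}}<\infty$, so $e^{-s\boldsymbol{z}_{k,i}}\to0$ almost surely. ■

The remaining assumptions concern the inference problem. Let $d(\theta)$ be the vector with entries $d_k(\theta)\triangleq D_{\mathrm{KL}}\big(L_k(\cdot|\theta^\star)\,\|\,L_k(\cdot|\theta)\big)$.

**Assumption 2 (Finite divergences).** *All $d_k(\theta)$ are finite.*

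**Assumption 3 (Positive priors).** *All $\mu_{k,0}(\theta)$ are positive.*

**Assumption 4 (Identifiability).** *If $\theta\ne\theta^\star$, then $d_k(\theta)>0$ for some $k$.* ■

Fix $\theta$, which we display only when needed, and set

$$\boldsymbol{x}_{k,i}\triangleq\log\frac{L_k(\boldsymbol{\xi}_{k,i}|\theta^\star)}{L_k(\boldsymbol{\xi}_{k,i}|\theta)},\qquad\boldsymbol{\nu}_{k,i}\triangleq\log\frac{\boldsymbol{\mu}_{k,i}(\theta^\star)}{\boldsymbol{\mu}_{k,i}(\theta)}.$$

The vectors $\boldsymbol{x}_i$ are i.i.d. with mean $d$. They are integrable under Assumption 2, because $|x|\le x+2e^{-x}$ and $\mathbb{E}[e^{-\boldsymbol{x}_{k,i}}]\le1$. Under Assumption 3, $\nu_0$ is finite. Taking logarithms in (1)–(2) gives

$$\boldsymbol{\nu}_i=\boldsymbol{A}_i^\top(\boldsymbol{\nu}_{i-1}+\boldsymbol{x}_i).\tag{8}$$

**Theorem 1 (Asynchronous truth learning [5, Theorem 1]).** *Under Assumptions 1–3, the strategy (1)–(2) satisfies, for every agent $k$,*

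$$\frac1i\boldsymbol{\nu}_{k,i}\xrightarrow{\text{a.s.}}\lambda\triangleq\langle\pi,d\rangle.\tag{9}$$

*If Assumption 4 also holds, then $\boldsymbol{\mu}_{k,i}(\theta^\star)\xrightarrow{\text{a.s.}}1$.*

*Proof.* Fix $\varepsilon>0$ and a sign $\sigma\in\{+1,-1\}$. Let $\boldsymbol{g}_i\triangleq\|\boldsymbol{x}_i\|-\mathbb{E}\|\boldsymbol{x}_1\|+\varepsilon$, and define

$$\boldsymbol{y}_i\triangleq\sigma(\boldsymbol{x}_i-\lambda\mathbb{1})+\boldsymbol{g}_i\mathbb{1},\qquad\boldsymbol{z}_i\triangleq\sigma(\boldsymbol{\nu}_i-i\lambda\mathbb{1})+\sum_{t=1}^i\boldsymbol{g}_t\mathbb{1}.\tag{10}$$

These vectors obey (5), by (8) and $\boldsymbol{A}_i^\top\mathbb{1}=\mathbb{1}$. The entries of $\boldsymbol{y}_i$ are at least $-\mathbb{E}\|\boldsymbol{x}_1\|-|\lambda|$, and $\langle\pi,\mathbb{E}\boldsymbol{y}_i\rangle=\varepsilon>0$. By Lemma 1, almost surely, for all large $i$,

$$0\le\frac{\boldsymbol{z}_{k,i}}{i}=\sigma\Big(\frac{\boldsymbol{\nu}_{k,i}}{i}-\lambda\Big)+\frac1i\sum_{t=1}^i\boldsymbol{g}_t.$$

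The $\boldsymbol{g}_t$ are i.i.d. integrable scalars with mean $\varepsilon$, so their average tends to $\varepsilon$ almost surely by the strong law of large numbers. Using both signs gives $\limsup_i|\boldsymbol{\nu}_{k,i}/i-\lambda|\le\varepsilon$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (9).

Since $\pi$ has positive entries and $d(\theta)\ge0$, Assumption 4 gives $\lambda(\theta)>0$ for every $\theta\ne\theta^\star$. Therefore

$$\boldsymbol{\mu}_{k,i}(\theta^\star)=\Big(1+\sum_{\theta\ne\theta^\star}e^{-\boldsymbol{\nu}_{k,i}(\theta)}\Big)^{-1}\xrightarrow{\text{a.s.}}1.\qquad■$$

This completes the proof of the main theorem. We next deduce from it the results on the adaptive strategy, which are stated without proof in [5]. Under (3) and (2), the log-belief ratios are

$$\boldsymbol{\nu}_i^{(\delta)}=(1-\delta)^i\boldsymbol{A}_i^\top\cdots\boldsymbol{A}_1^\top\nu_0+\delta\sum_{t=1}^i(1-\delta)^{i-t}\boldsymbol{A}_i^\top\cdots\boldsymbol{A}_t^\top\boldsymbol{x}_t.\tag{11}$$

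Their steady state is obtained by reversing time, as in [4]. Let $\boldsymbol{q}_t\triangleq\boldsymbol{A}_1^\top\boldsymbol{A}_2^\top\cdots\boldsymbol{A}_t^\top\boldsymbol{x}_t$. The indices now increase from left to right, which is the order in which the product in [5, Eq. (16)] must be read.

**Lemma 2 (Steady state [5, Lemma 2]).** *Under Assumptions 1–3, as $i\to\infty$, the vectors $\boldsymbol{\nu}_i^{(\delta)}$ converge in distribution, jointly over $\theta$, to*

$$\widetilde{\boldsymbol{\nu}}^{(\delta)}\triangleq\delta\sum_{t=1}^\infty(1-\delta)^{t-1}\boldsymbol{q}_t.\tag{12}$$

*Proof.* Since $\|\boldsymbol{q}_t\|\le\|\boldsymbol{x}_t\|$, the series converges absolutely, in mean and almost surely. The first term of (11) has norm at most $(1-\delta)^i\|\nu_0\|$. Reversing the order of the first $i$ rounds, which are i.i.d., shows that the second term has the same law as the $i$-th partial sum of (12), jointly over $\theta$. ■

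The steady-state beliefs are accordingly $\boldsymbol{\mu}_{k,\infty}(\theta)\propto\exp(-\widetilde{\boldsymbol{\nu}}_k^{(\delta)}(\theta))$, where $\widetilde{\boldsymbol{\nu}}_k^{(\delta)}(\theta^\star)=0$.

**Theorem 2 (Adaptive truth learning [5, Theorem 2]).** *Under Assumptions 1–3, as $\delta\to0$, $\widetilde{\boldsymbol{\nu}}_k^{(\delta)}\to\langle\pi,d\rangle$ in mean, and hence in probability. If Assumption 4 also holds, then*

$$\lim_{\delta\to0}\mathbb{P}\Big(\operatorname*{argmax}_{\theta\in\Theta}\boldsymbol{\mu}_{k,\infty}(\theta)=\theta^\star\Big)=1.\tag{13}$$

*Proof.* Let $\boldsymbol{r}_n\triangleq\frac1n\sum_{t=1}^n\boldsymbol{q}_t$. By the same reversal, $\boldsymbol{r}_n$ has the law of $\boldsymbol{\nu}_n/n$ in (8) with $\nu_0=0$. Theorem 1 thus gives $\boldsymbol{r}_n\to\lambda\mathbb{1}$ in probability. Moreover, $\|\boldsymbol{r}_n\|\le\frac1n\sum_{t=1}^n\|\boldsymbol{x}_t\|$, and averages of i.i.d. integrable variables are uniformly integrable. Hence $\eta_n\triangleq\mathbb{E}\|\boldsymbol{r}_n-\lambda\mathbb{1}\|\to0$.

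We now use the classical passage from Cesàro to Abel means. Substituting $(1-\delta)^{t-1}=\delta\sum_{n\ge t}(1-\delta)^{n-1}$ into (12) gives

$$\widetilde{\boldsymbol{\nu}}^{(\delta)}=\sum_{n=1}^\infty n\delta^2(1-\delta)^{n-1}\,\boldsymbol{r}_n,$$

where the coefficients sum to one. Therefore, for every $N$,

$$\mathbb{E}\|\widetilde{\boldsymbol{\nu}}^{(\delta)}-\lambda\mathbb{1}\|\le\delta^2\sum_{n=1}^Nn\eta_n+\sup_{n>N}\eta_n.$$

Letting $\delta\to0$ and then $N\to\infty$ proves the first claim. Under Assumption 4, it follows that $\mathbb{P}(\widetilde{\boldsymbol{\nu}}_k^{(\delta)}(\theta)\le0)\to0$ for each $\theta\ne\theta^\star$. A union bound gives (13). ■

## 4. FURTHER CONSEQUENCES

The proof of (9) applies to (8) with any i.i.d. integrable inputs that are independent of the matrices. Taking $\nu_0=0$ and every $\boldsymbol{x}_i$ equal to the $\ell$-th basis vector gives

$$\frac1i\sum_{t=1}^i[\boldsymbol{A}_t\boldsymbol{A}_{t+1}\cdots\boldsymbol{A}_i]_{\ell k}\xrightarrow{\text{a.s.}}\pi_\ell.$$

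This is [5, Lemma 1], so the starting point of the earlier proof is recovered as a special case.

The argument also bounds the probability of error. In Lemma 1, the lower bound on the inputs serves only to make $B_s$ finite and to justify its expansion. For $\boldsymbol{y}_i=\boldsymbol{x}_i$, both follow instead from $\mathbb{E}[e^{-\boldsymbol{x}_{k,i}}]\le1$ and the inequality $|e^{-sx}-1|/s\le|x|+e^{-x}$, valid for $0<s\le1$. Under Assumptions 1–4, for each $\theta\ne\theta^\star$, there is therefore an $s>0$ for which

$$\mathbb{P}\big(\boldsymbol{\mu}_{k,i}(\theta)\ge\boldsymbol{\mu}_{k,i}(\theta^\star)\big)\le\mathbb{E}[e^{-s\boldsymbol{\nu}_{k,i}}]$$

decays geometrically in $i$ under the strategy (1)–(2).
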